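\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Farthest Record and a Short Proof of the Two-Record Reduction for Diffusion Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibrating privacy noise for an ideal diffusion denoiser requires knowing how far one training record can move it. Do and Alabi showed that datasets of two records already determine this sensitivity, by expanding an arbitrary shift over pairs of records and estimating the sum of the coefficients. We prove their theorem in full with one inequality and no expansion. First, we show that the influence of a record cannot decrease when every other record is discarded except the one farthest from it. This holds in every seminorm, and the theorem follows at once. Second, we extend the reduction from softmax weights to any averaging rule under which a new record never raises the share of an old one. Finally, we prove their strong duality theorem for the optimal noise covariance without Slater's theorem, by applying an elementary argument of Barnett and Croke from quantum state discrimination.
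\end{abstract}

\section{Introduction}

A diffusion model~\cite{ho} that minimizes its training loss exactly denoises an input by returning a weighted average of its training records. Adding Gaussian noise to this average gives differential privacy (DP)~\cite{dmns}, provided that the noise covers every shift that one record can cause. Because the weights are normalized, such a shift depends on the whole dataset, and datasets of all sizes must be considered. The main theorem of Do and Alabi~\cite[Thm.~1]{da} removes this difficulty: two-record datasets generate the same closed symmetric convex hull of shifts as all datasets together. On a finite domain, the best noise covariance then solves a semidefinite program (SDP), for which they prove strong duality~\cite[Thm.~3]{da}.

We ask for the simplest reason that two records suffice. The size of the shift caused by a record $x$ is the product of two factors: the share of the weight held by $x$, and the distance from $x$ to the average of the others. Now keep only $x$ and the record farthest from it. \emph{Neither factor decreases.} Our contributions are built around this observation:

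\begin{itemize}
\item \emph{Sensitivity} (Section~\ref{sec:sens}). The observation (Lemma~\ref{lem:far}) yields both conclusions of the two-record theorem under its original hypotheses (Theorem~\ref{thm:two}), and the version that is uniform in the query (Corollary~\ref{cor:all}).
\item \emph{Other averaging rules} (Section~\ref{sec:regular}). The reduction needs only a monotonicity property of the shares, and no formula for them (Proposition~\ref{prop:reg}).
\item \emph{Optimal noise} (Section~\ref{sec:dual}). After a change of variables, the covariance SDP is a classical problem of quantum detection. A known first-order argument then constructs primal and dual solutions of equal value (Theorem~\ref{thm:dual}), with no appeal to a duality theorem.
\end{itemize}

\subsection{Related Work}

\emph{Sensitivity of weighted averages.} The statements of Theorems~\ref{thm:two} and~\ref{thm:dual} and Corollary~\ref{cor:all} belong to~\cite{da}, which contains the only earlier proof of Theorem~\ref{thm:two} that we know. That proof writes a shift as a linear combination of two-record shifts, computes the coefficients, bounds their sum through $\sum_i w_i^2\le(\sum_i w_i)^2$, places the leftover mass at the origin, and applies a lemma on suprema of convex functions. Our proof has none of these steps. It shares with~\cite{da} the leave-one-out identity~\eqref{eq:shift}, which is also used for token eviction in attention layers~\cite{caote}. Lemma~\ref{lem:far} sharpens the diameter bound~\cite[Eq.~(7)]{da}: we replace the diameter by the distance to an actual record, and use the same record to bound the share of $x$. Cheng, Kim, and Park~\cite{ckp} control sensitivity differently, by clipping the terms of the average and replacing its normalizer with a public constant.

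\emph{Covariance design and quantum detection.} Nikolov and Tang~\cite{nt} optimize Gaussian covariances for mean estimation and give a dual formula for the least error. Strong duality in~\cite{da} is deduced from Slater's theorem for matrix inequalities. We use instead the optimality conditions for minimum-error quantum measurements, due to Holevo~\cite{holevo} and to Yuen, Kennedy, and Lax~\cite{ykl}. Lemma~\ref{lem:bc} is a form of their result, and the proof we give is that of Barnett and Croke~\cite{bc}. Our part there is only the application to the covariance program.

\section{The Denoiser and Its Release}

\subsection{Weighted mean}

We work in the setting of~\cite{da}. Records lie in a nonempty bounded set $K\subset\R^d$, and a \emph{dataset} is a nonempty finite multiset of records. Sums over a dataset count multiplicity, and $U+x$ is the dataset $U$ with one more copy of $x$. Given a query $g\in\R^d$ and a scale $\sigma>0$, put
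\[
 w_g(x)=e^{-\|g-x\|^2/(2\sigma^2)},\qquad w_g(U)=\sum_{y\in U}w_g(y).
\]
The \emph{ideal denoiser} is
\begin{equation}\label{eq:mean}
 m_g(U)=\frac{1}{w_g(U)}\sum_{y\in U}w_g(y)\,y.
\end{equation}
It is the posterior mean of a uniformly chosen record, given that the record plus $\mathcal N(0,\sigma^2I)$ noise equals $g$.

\subsection{Mechanism and cost}

The mechanism outputs a sample from $\mathcal N(m_g(U),\Sigma)$, where $\Sigma$ does not depend on $U$. For a weight matrix $W\succ0$, its noise $\xi$ costs $\mathbb E[\xi^{\T}W\xi]=\ip{W}{\Sigma}$. Here $\ip{A}{B}=\tr(AB)$ for symmetric matrices $A$ and $B$.

\section{From the Farthest Record to Global Sensitivity}
\label{sec:sens}

\subsection{Adding one record}

The mean $m_g(U+x)$ averages $x$ and $m_g(U)$ with weights $w_g(x)$ and $w_g(U)$. Therefore
\begin{equation}\label{eq:shift}
\begin{aligned}
 s_g(x;U)&:=m_g(U+x)-m_g(U)\\
 &\phantom{:}=\frac{w_g(x)}{w_g(x)+w_g(U)}\,\bigl(x-m_g(U)\bigr).
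\end{aligned}
\end{equation}
When $U$ is a single record $y$, this shift is
\begin{equation}\label{eq:pair}
 t_g(x,y)=\frac{w_g(x)}{w_g(x)+w_g(y)}\,(x-y).
\end{equation}
Let $\cS_g$ be the add/remove sensitivity set, consisting of $\pm s_g(x;U)$ for all $x\in K$ and all datasets $U$. It contains the set $\cT_g=\{t_g(x,y):x,y\in K\}$.

\subsection{The reduction for a fixed query}

\begin{lemma}[Keep the farthest record]\label{lem:far}
Let $N$ be a seminorm on $\R^d$, let $x\in K$, and let $y$ maximize $N(x-y)$ over a dataset $U$. Then
\[
 N\bigl(s_g(x;U)\bigr)\le N\bigl(t_g(x,y)\bigr).
\]
\end{lemma}

\begin{proof}
Compare \eqref{eq:shift} with \eqref{eq:pair} factor by factor. We have $w_g(U)\ge w_g(y)$ because $y\in U$. We have $N(x-m_g(U))\le N(x-y)$ by the triangle inequality, because $m_g(U)$ is an average of records of $U$.
\end{proof}

\begin{theorem}[Two-record reduction {\cite[Thm.~1]{da}}]\label{thm:two}
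The sets $\cS_g$ and $\cT_g$ have the same closed symmetric convex hull, and for all $\Sigma\succ0$,
\begin{equation}\label{eq:two}
 \sup_{s\in\cS_g}s^{\T}\Sigma^{-1}s=\sup_{t\in\cT_g}t^{\T}\Sigma^{-1}t.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:far} and $\cT_g\subseteq\cS_g$, every seminorm has the same supremum on the two sets. The choice $N(v)=\|\Sigma^{-1/2}v\|$ gives \eqref{eq:two}. The choices $N(v)=|u^{\T}v|$ show that the two sets lie in the same slabs $\{v:|u^{\T}v|\le c\}$, and the closed symmetric convex hull of a nonempty set is the intersection of the slabs containing it.
\end{proof}

This completes the proof of the main theorem. The fact about slabs is hyperplane separation, and it is needed only for the statement about hulls. Section~\ref{sec:regular} shows how to avoid it there as well.

Since $t_g(y,x)=-\frac{w_g(y)}{w_g(x)}\,t_g(x,y)$, each pair needs to be listed only once, with a record of larger weight first. For $|K|=m$, the $m(m-1)$ constraints counted in~\cite{da} thus reduce to $\binom m2$. No smaller number of vectors generates the hull in general. For $K=\{e_1,\dots,e_m\}\subset\R^m$ and $g=0$, the vectors $\pm(e_i-e_j)/2$ with $i<j$ are distinct points of one sphere, so all are extreme.

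\begin{corollary}[All queries {\cite[Cor.~1]{da}}]\label{cor:all}
For all $\Sigma\succ0$,
\[
 \sup_{g\in\R^d}\sup_{s\in\cS_g}s^{\T}\Sigma^{-1}s
 =\sup_{x,y\in K}(x-y)^{\T}\Sigma^{-1}(x-y).
\]
\end{corollary}

\begin{proof}
For $x\ne y$, $\log(w_g(x)/w_g(y))$ is a nonconstant affine function of $g$, so the fraction in \eqref{eq:pair} has supremum $1$ over $g$. Now take the supremum over $g$ in \eqref{eq:two}.
\end{proof}

\subsection{Beyond softmax weights}
\label{sec:regular}

Suppose that a rule assigns to each dataset $D$ a probability vector $p(\cdot\,;D)$ on its records, with copies counted separately. Call the rule \emph{regular} if $p(z;D)\le p(z;D')$ whenever $z\in D'\subseteq D$. This is the regularity condition of stochastic choice theory~\cite{bm}. The shares $w_g(z)/w_g(D)$ are regular. So are the sparsemax shares~\cite{ma} $\max\{a(z)-\theta(D),0\}$ for any score function $a$, since a new record cannot lower the normalizing threshold $\theta(D)$. Define
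\[
 m(D)=\sum_{z\in D}p(z;D)\,z,\quad t(x,y)=p(x;\{x,y\})(x-y).
\]

\begin{proposition}[Regular rules]\label{prop:reg}
For a regular rule,
\[
 m(U+x)-m(U)\in\conv\bigl(\{0\}\cup\{t(x,y):y\in U\}\bigr).
\]
\end{proposition}

\begin{proof}
When $x$ is added, each $y\in U$ loses a share $\delta_y\ge0$, and these losses sum to $r=p(x;U+x)$. The shift is thus $\sum_y\delta_y(x-y)$, which is an average of the vectors $r(x-y)$. (If $r=0$, all of these vanish.) Each $r(x-y)$ lies on the segment from $0$ to $t(x,y)$, because $r\le p(x;\{x,y\})$.
\end{proof}

Each $t(x,y)$ is itself a shift, and centered ellipsoids are symmetric and convex. Hence Theorem~\ref{thm:two} holds for every regular rule, even without taking closures. For the weights $w_g$, unwinding this proof recovers the convex combination computed in~\cite{da}.

\section{Gaussian Privacy Budgets}

We recall how sensitivity enters the noise design. This material is standard and is not used in our proofs. Fix $\Sigma\succ0$, and let two neighboring means differ by $s$, with $q=s^{\T}\Sigma^{-1}s$. An invertible affine map takes the two output laws to $\mathcal N(0,I)$ and $\mathcal N(\sqrt q\,e_1,I)$. Their R\'enyi divergence of order $\alpha$ is $\alpha q/2$~\cite{mironov}, and their Gaussian DP parameter is $\sqrt q$~\cite{drs}. For each $\varepsilon\ge0$, the least $\delta$ allowed in $(\varepsilon,\delta)$-DP is a continuous increasing function of $q$~\cite{bw}. As explained in~\cite[Sec.~IV]{da}, a budget of any of these kinds therefore amounts to an upper bound $\rho$ on the quantity~\eqref{eq:two}.

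\section{The Covariance Program and a Direct Dual Certificate}
\label{sec:dual}

Fix $W\succ0$, a budget $\rho>0$, a noise floor $\eta\ge0$, and any vectors $s_1,\dots,s_J\in\R^d$, for example the two-record shifts of a finite domain. The primal program of~\cite{da}, over symmetric matrices $\Sigma$, is
\begin{equation}\tag{P}\label{eq:P}
\begin{aligned}
 \min\ &\ip{W}{\Sigma}\quad\text{s.t. }\Sigma\succeq\eta I,\\
 &F_j(\Sigma):=\begin{bmatrix}\Sigma&s_j\\ s_j^{\T}&\rho\end{bmatrix}\succeq0
 \quad(1\le j\le J).
\end{aligned}
\end{equation}
It is paired with
\begin{equation}\tag{D}\label{eq:D}
\begin{aligned}
 \max\ &\varphi:=\eta\tr H-\sum_{j=1}^J\bigl(2b_j^{\T}s_j+\rho\gamma_j\bigr)\\
 \text{s.t. }&H+\sum_{j=1}^JA_j=W,\quad H\succeq0,\\
 &Z_j:=\begin{bmatrix}A_j&b_j\\ b_j^{\T}&\gamma_j\end{bmatrix}\succeq0
 \quad(1\le j\le J).
\end{aligned}
\end{equation}
Put $B_0=\eta I$ and $B_j=s_js_j^{\T}/\rho$ for $j\ge1$. By the Schur complement of the entry $\rho$, the constraints of \eqref{eq:P} say exactly that $\Sigma\succeq B_j$ for $0\le j\le J$. When $W=I$, we are seeking a common upper bound of least trace. This is the problem dual to minimum-error discrimination of the unnormalized quantum states $B_j$.

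\begin{lemma}[\cite{holevo,ykl,bc}]\label{lem:bc}
Let $C_0,\dots,C_J$ be symmetric matrices. There are matrices $E_0,\dots,E_J\succeq0$ with sum $I$, and a symmetric $Y$ with $Y\succeq C_k$ for every $k$, such that $\tr Y=\sum_j\ip{E_j}{C_j}$.
\end{lemma}

\begin{proof}
The tuples of positive semidefinite matrices with sum $I$ form a nonempty compact set. Let $E$ maximize $f(E)=\sum_j\ip{E_j}{C_j}$ on this set, and put
\[
 Y=\tfrac12\sum_j(E_jC_j+C_jE_j),
\]
so that $\tr Y=f(E)$. Fix $k$ and a unit vector $u$. For $0<\tau<1$, let $R=I-\tau uu^{\T}$. Replace every $E_j$ by $RE_jR$, and then add $I-R^2=(2\tau-\tau^2)uu^{\T}\succeq0$ to the $k$th matrix. The new tuple $E'$ is again positive semidefinite with sum $I$, and
\[
 f(E')=f(E)+2\tau\,u^{\T}(C_k-Y)u+O(\tau^2).
\]
As $\tau\downarrow0$, maximality of $E$ forces $u^{\T}(C_k-Y)u\le0$.
\end{proof}

\begin{theorem}[Strong duality {\cite[Thm.~3]{da}}]\label{thm:dual}
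Program \eqref{eq:D} is the Lagrange dual of \eqref{eq:P}. At any pair of feasible points, $\ip{W}{\Sigma}-\varphi$ equals
\[
 \Gamma:=\ip{H}{\Sigma-\eta I}+\sum_{j=1}^J\ip{Z_j}{F_j(\Sigma)}\ge0.
\]
The two optimal values are equal, and both are attained.
\end{theorem}

\begin{proof}
Since $\ip{Z_j}{F_j(\Sigma)}=\ip{A_j}{\Sigma}+2b_j^{\T}s_j+\rho\gamma_j$, the Lagrangian is
\[
 \ip{W}{\Sigma}-\Gamma=\varphi+\Bigl\langle W-H-\sum_{j=1}^JA_j,\ \Sigma\Bigr\rangle.
\]
This identifies the dual and gives the gap formula. Also $\Gamma\ge0$, because each of its terms pairs two positive semidefinite matrices. It remains to exhibit feasible points of equal value.

Let $V=W^{1/2}$, apply Lemma~\ref{lem:bc} to $C_j=VB_jV$, and set
\[
 \Sigma=V^{-1}YV^{-1},\qquad A_j=VE_jV\quad(0\le j\le J).
\]
Then $\Sigma\succeq B_j$ for all $j$, so $\Sigma$ is feasible for \eqref{eq:P}. The matrices $A_j\succeq0$ sum to $W$, so a feasible point of \eqref{eq:D} is given by $H=A_0$ and
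\[
 Z_j=\begin{bmatrix}I\\ -s_j^{\T}/\rho\end{bmatrix}A_j
 \begin{bmatrix}I&-s_j/\rho\end{bmatrix}\quad(1\le j\le J).
\]
Here $b_j=-A_js_j/\rho$ and $\gamma_j=s_j^{\T}A_js_j/\rho^2$, which gives $-2b_j^{\T}s_j-\rho\gamma_j=\ip{A_j}{B_j}$. Since $\eta\tr H=\ip{A_0}{B_0}$,
\[
 \varphi=\sum_{j=0}^J\ip{A_j}{B_j}=\sum_{j=0}^J\ip{E_j}{C_j}=\tr Y=\ip{W}{\Sigma}.\qedhere
\]
\end{proof}

\section{Conclusion}

Two records determine the sensitivity of the ideal denoiser because, in any seminorm, a record has at least as much influence against its farthest companion as against the whole dataset. This one comparison proves the reduction of Do and Alabi, and the monotonicity behind it extends the reduction to every regular averaging rule. Strong duality for the resulting covariance program follows from a maximum over a compact set and one first-order expansion.

\end{document}
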